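# Fair Algorithms and Lower Bounds for Fractal Choice Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Joseph, Kearns, Morgenstern, Neel and Roth showed that meritocratically fair linear bandits admit regret $\tilde O(\sqrt T)$ on finite choice sets but only linear regret on the circle. We determine what happens in between. We first characterize the atomless instances that admit fair no-regret learning. For choice sets of dimension $s<1$, we then show that the best possible regret exponent is $(1+s)/2$ for the worst parameter and $2s/(1+s)$ for almost every parameter. For each intermediate exponent, we find the sharp bound on the Hausdorff dimension of the parameters that force it. One algorithm attains all of these bounds, and for each $s$ one planar Cantor set shows that none of the exponents can be improved.

## 1 Introduction

A lender or employer that learns from its own decisions may be required never to favor a worse applicant over a better one. Joseph et al. [5] formalized this requirement for bandit problems, and Joseph et al. [6] studied it for linear rewards.

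The results of [6] depend sharply on the choice set. With $k$ choices in $\mathbb R^d$, fair regret $\tilde O(dk\sqrt T)$ is possible. With infinitely many choices, their guarantee requires a positive gap $\Delta_{\rm gap}$ between the rewards of the two best extreme points. They justify this assumption with the circle, where the gap is always zero and every fair algorithm has linear regret. Without fairness, every compact choice set admits regret $\tilde O(d\sqrt T)$ [1].

We ask how far these positive results extend. Section 3 replaces the gap assumption with a necessary and sufficient condition. In particular, every choice set of zero length can be learned fairly, so no counterexample has lower dimension than the circle.

Section 4 gives rates for sets of dimension $s<1$. Here the worst parameter and a typical parameter have different exponents. They are joined by the continuous, strictly decreasing function on $[0,1-s]$ given by

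$$
\Gamma_s(u)=\begin{cases}\dfrac{1+s-u}{2-u}, & u\le s,\\[2ex] \dfrac{2s}{2s+(1-s)(s+u)}, & u\ge s.\end{cases}
$$

Section 5 contains our main result, a Cantor set on which this entire curve is optimal. Like the circle, it has zero gap for every parameter. Its optimal fair regret exponent is nevertheless $2s/(1+s)$ for almost every parameter, and this can be any number in $(0,1)$.

| Choice set | Parameters | Fair regret | Reference |
|---|---|---|---|
| $k$ points | all | $\tilde O(dk\sqrt T)$ | [6] |
| dimension $s<1$ | all | exponent $(1+s)/2$, sharp | Theorems 2, 3 |
| dimension $s<1$ | outside a set of dimension $d-1+u$ | exponent $\Gamma_s(u)$, sharp | Theorems 2, 3 |
| dimension $s<1$ | almost all | exponent $2s/(1+s)$, sharp | Theorems 2, 3 |
| zero length | all | $o(T)$ | Theorem 1 |
| circle | all unit vectors | $\Omega(T)$ | [6] |

### 1.1 Related Work and Discussion of the Model

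Chaining confidence intervals is due to [5]. The idea that indistinguishable pairs transitively force equal treatment across an infinite set is due to [6], and our lower bounds build on it. Zhang and Wang [13] obtain tight rates under this fairness notion for finitely many arms and stochastic contexts. Other notions of merit are studied in [4, 12]. We know of no earlier sublinear guarantee under this notion for a set whose gap vanishes for every parameter.

Covering dimensions govern regret in Lipschitz bandits [10], where they measure the size of the reward class. Here the rewards are linear, and dimension limits the length of chains. The choice between local and global exploration is familiar from partial monitoring [9], where a continuum of minimax rates also occurs [11].

Our dimension condition underlies the Minkowski dimension of a measure [3]. The form of our theorems is modeled on exceptional-set estimates for projections [7] and the examples showing their sharpness [8]. We do not use those results.

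We consider a fixed choice set and make no claim of computational efficiency. Our sharpness claims concern exponents: the lower bounds of Section 5 hold along a sequence of horizons, up to factors $T^{o(1)}$.

## 2 Model

Let $d\ge2$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. A *choice set* is a compact $C\subseteq\mathbb B$ with at least two points, together with a probability measure $\mu$ whose support is $C$. The measure says what uniform play means. In [6] it is normalized counting measure, volume or arc length. Write $\mu_S$ for $\mu$ conditioned on $S$.

The learner knows $(C,\mu)$ but not the parameter $\beta\in\mathbb B$. In round $t$ it chooses a distribution $\pi_t$ based on the history and draws $x_t\sim\pi_t$. It observes $\langle\beta,x_t\rangle$ plus independent standard Gaussian noise. Our upper bounds use only that the noise has mean zero and variance at most one.

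**Regret.** Let $h(\beta)=\max_{x\in C}\langle\beta,x\rangle$ and $\Delta_\beta(x)=h(\beta)-\langle\beta,x\rangle$. The regret of an algorithm $\mathcal A$ and its *regret exponent* are

$$
R_\beta(T)=\mathbb E\sum_{t\le T}\Delta_\beta(x_t),\qquad \gamma_{\mathcal A}(\beta)=\limsup_{T\to\infty}\frac{\log(1+R_\beta(T))}{\log T}.
$$

**Fairness.** Call $f:C\to[0,\infty]$ *$\beta$-monotone* if $\langle\beta,x\rangle\ge\langle\beta,y\rangle$ implies $f(x)\ge f(y)$. We use the definition of [6], with densities taken relative to $\mu$.

**Definition 1.** A distribution is *fair for $\beta$* if it equals $f\mu+\nu$, where $f$ is $\beta$-monotone and $\nu$ is a discrete measure with a $\beta$-monotone mass function. An algorithm is *$\delta$-fair* if, under every $\beta\in\mathbb B$, with probability at least $1-\delta$ all of its distributions $\pi_t$ are fair for $\beta$.

A *top set* is a nonempty $S\subseteq C$ whose points are all strictly better than the points of $C\setminus S$. Playing $\mu_S$ on a top set of positive measure is fair. So is playing a singleton top set.

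**Dimension.**

**Definition 2.** A choice set has *dimension at most $s$, with constant $k$*, if $\mu(B(x,t))\ge t^s/k$ for all $x\in C$ and $0<t\le1$.

A uniform set of $k$ points has $s=0$, and the circle has $s=1$. Every compact set of upper box dimension less than $s$ carries such a measure [3, Theorem 2.1]. We write $\dim_H$ for Hausdorff dimension.

## 3 Zero Gap: Which Choice Sets Can Be Learned

A fair algorithm can discard the choices below some reward level only if that division survives small errors in $\beta$.

**Definition 3.** A level $v\le h(\beta)$ is a *cut* if, for some $\alpha>0$,

$$
\langle\beta,x-y\rangle\ge\alpha\|x-y\|\quad\text{for all }x,y\in C\text{ with }\langle\beta,x\rangle\ge v\ge\langle\beta,y\rangle .
$$

Let $\Delta_{\rm cut}(\beta)$ be the infimum of $h(\beta)-v$ over all cuts $v$.

**Theorem 1.** *Let $0<\delta\le1/(10d)$.*

*(a) Some $\delta$-fair algorithm has $R_\beta(T)=o(T)$ for every $\beta$ with $\Delta_{\rm cut}(\beta)=0$.*

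*(b) If $\mu$ has no atoms and $\Delta_{\rm cut}(\beta)>0$, then every $\delta$-fair algorithm has $R_\beta(T)=\Omega(T)$.*

For (a), uniform exploration eventually certifies any given cut. For (b), fairness for nearby parameters makes the density constant on a range of levels without cuts. Full proofs of all results are in the appendix.

A positive gap makes $h(\beta)$ itself a cut, and the circle has no cut near $h(\beta)$. By compactness, every level that is not attained on $C$ is also a cut. If $C$ has zero one-dimensional Hausdorff measure, its attained levels form a null set, so $\Delta_{\rm cut}(\beta)=0$ for every $\beta$.

## 4 Fair Algorithms for Dimension Below One

Our algorithm, FairCap, plays $\mu_S$ on a top set $S$, which it shrinks by chaining confidence intervals. Samples from a small $S$ are cheap but say little about the direction of $\beta$. Samples from all of $C$ are informative but expensive. FairCap follows the ski-rental rule: it returns to $C$ only after its regret bound on $S$ has reached the cost of doing so. It does not need to know $s$ or $k$.

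**Theorem 2.** *FairCap is $\delta$-fair. Suppose the choice set has dimension at most $s\in[0,1)$, with constant $k$.*

*(a) Uniformly over $\beta$, $R_\beta(T)=\tilde O\big(dk\,T^{(1+s)/2}\big)$.*

*(b) If $s>0$, then for every $u\in[0,1-s]$,*

$$
\dim_H\{\beta:\gamma_{\rm FairCap}(\beta)>\Gamma_s(u)\}\le d-1+u .
$$

*In particular, the exponent is at most $2s/(1+s)$ outside a set of dimension at most $d-s$.*

At $s=0$, part (a) recovers the bound of [6] for a fixed finite set.

The proof shows that a long chain of short intervals must carry substantial mass. If FairCap has high regret at $\beta$, the nearly optimal points for $\beta$ must therefore be both heavy and spread out. Two convexity arguments limit the number of such parameters, and together they give the two branches of $\Gamma_s$.

## 5 Instance-dependent Lower Bound

**Theorem 3.** *For every $s\in(0,1)$ and $d\ge2$ there is a Cantor set $C$, contained in a plane, with an atomless measure $\mu$ of dimension at most $s$ with constant $1$, such that the following hold.*

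*(a) For every $u\in[0,1-s]$ there is a set $E_u\subset\mathbb B$ with $\dim_HE_u\ge d-1+u$ on which every $\frac18$-fair algorithm has regret exponent at least $\Gamma_s(u)$.*

*(b) There is a set of full Lebesgue measure in $\mathbb B$ on which every $\frac18$-fair algorithm has regret exponent at least $2s/(1+s)$.*

*(c) $\Delta_{\rm gap}=0$ for every $\beta$.*

These sets do not depend on the algorithm. The bounds therefore apply even to a fair algorithm tuned to the true parameter.

Fix $\delta\le1/8$, and let $\gamma^*(\beta)$ be the infimum of $\gamma_{\mathcal A}(\beta)$ over $\delta$-fair algorithms on this set. Since $\Gamma_s$ is strictly decreasing, Theorems 2 and 3 give $\max_\beta\gamma^*(\beta)=(1+s)/2$ and

$$
\gamma^*=\frac{2s}{1+s}\ \text{ a.e.},\qquad \dim_H\{\gamma^*\ge\Gamma_s(u)\}=d-1+u\quad(0\le u<1-s).
$$

For $s>1/3$, fairness thus increases the regret exponent at almost every parameter.

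We sketch the construction. Two parallel columns of points form a long chain for a single direction $\beta$. A slight tilt, however, lifts one column above the other and lets the learner cut off its top. To fool many directions we use a *comb*, made of columns at geometrically decreasing scales and topped by a small parabolic arc. Its chain reaches the optimum for a whole window of directions. We arrange combs around a ring, whose curvature makes informative samples expensive. Finally, we take the Minkowski sum of infinitely many rings.

## 6 Appendix

### 6.1 Preliminaries

Both algorithms restart in epochs of length $H=2,4,8,\dots$. Let $\bar x_S$ and $\Sigma_S$ be the mean and covariance of $\mu_S$, and write $\|z\|_S^2=z^\top\Sigma_Sz$. Put $\Lambda=c_1d\log(2dH/\delta)$ for a large absolute constant $c_1$.

**Lemma 1.** *For $0<\epsilon\le1$, playing $\mu_S$ for $\lceil\Lambda/\epsilon^2\rceil$ rounds yields $\hat\beta$ with $\|\hat\beta-\beta\|_S\le\epsilon$, with probability at least $1-\delta/H^2$.*

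*Proof.* Take orthogonal eigenvectors $v_i$ spanning the range of $\Sigma_S$, scaled so that $\|v_i\|_S=1$. The observed reward times $\langle v_i,x_t-\bar x_S\rangle$ has mean $a_i=v_i^\top\Sigma_S\beta$ and second moment at most $2$.

Split the samples into $\Theta(\log(2dH/\delta))$ blocks, and let $\hat a_i$ be the median of the block means. By the inequalities of Chebyshev and Hoeffding, all errors $|\hat a_i-a_i|$ are at most $\epsilon/(2\sqrt d)$ with the stated probability. Let $\hat\beta$ be a rational vector within $\epsilon/2$ of $\sum_i\hat a_iv_i$. ∎

Rationality makes all later choices measurable. An epoch uses at most $H$ estimates, and we call it *successful* if all are accurate. It fails with probability at most $\delta/H$. Failures therefore have total probability at most $\delta$ and add $O(1)$ expected regret per epoch.

Let $\lambda$ be the least positive eigenvalue of $\Sigma_C$. The range of $\Sigma_C$ contains $C-C$, so

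$$
|\langle z,x-y\rangle|\le\lambda^{-1/2}\|z\|_C\,\|x-y\|\qquad(x,y\in C).\tag{1}
$$

The lower bounds use two facts. First, the laws of the first $T$ rounds under $\beta$ and $\beta'$ have KL divergence

$$
\tfrac12\,\mathbb E_\beta\sum_{t\le T}\langle\beta-\beta',x_t\rangle^2.\tag{2}
$$

Second, suppose $\mu$ is atomless and $\pi=f\mu+\nu$ is fair for $\beta$. Then $\pi$ determines $\nu$, and it determines $f$ almost everywhere. Moreover, *every atom of $\pi$ is optimal for $\beta$*. Indeed, $C$ has no isolated points, so a suboptimal atom would force infinitely many atoms of at least the same mass.

### 6.2 Proofs from Section 3

*Proof of Theorem 1(a).* Begin each epoch by applying Lemma 1 with $S=C$ and $\epsilon=H^{-1/4}$, stopping early if the epoch ends. This takes $o(H)$ rounds. Put $\epsilon'=\epsilon/\sqrt\lambda$.

Call a closed set $S\subseteq C$ *certified* if it is a singleton or has positive measure, and

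$$
\langle\hat\beta,x-y\rangle>\epsilon'\|x-y\|\quad\text{for all }x\in S,\ y\in C\setminus S.
$$

The set $C$ is certified. Choose a certified $S$ whose spread $\max_{x,x'\in S}\langle\hat\beta,x-x'\rangle$ is within $\epsilon'$ of the infimum. Play $\mu_S$, or the single point of $S$, for the rest of the epoch.

In a successful epoch, certified sets are top sets by (1). Hence the algorithm is $\delta$-fair. If $v$ is a cut with constant $\alpha$, then $\{x\in C:\langle\beta,x\rangle\ge v\}$ is a singleton when $v=h(\beta)$ and has positive measure otherwise. It is certified in every successful epoch with $2\epsilon'<\alpha$. Each remaining round then costs at most $h(\beta)-v+5\epsilon'$. Thus $\limsup R_\beta(T)/T\le\Delta_{\rm cut}(\beta)$. ∎

*Proof of Theorem 1(b).* Fix $0<r<\Delta_{\rm cut}(\beta)$ and let $K=\{x\in C:\Delta_\beta(x)\le r\}$. No level in $[h(\beta)-r,h(\beta)]$ is a cut, so all of these levels are attained. In particular $r_0=\int\Delta_\beta\,d\mu_K>0$.

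For $\epsilon>0$, consider the $2d$ alternatives $(\beta\pm\epsilon e_i)/(1+\epsilon)$. Suppose $\pi$ is fair for $\beta$ and for all alternatives. We claim that its expected regret is at least $r_0$.

Call $p,x\in C$ *linked* if $|\langle\beta,x-p\rangle|<\epsilon\|x-p\|_\infty$. Every $p\in K$ is linked to some $x$, since otherwise the triangle inequality would make $\langle\beta,p\rangle$ a cut. Two of the alternatives rank a linked pair in strictly opposite orders, and they do the same for small neighborhoods of the two points. Hence $p$ is not an atom, and so $\pi$ has no atoms. Also, the density of $\pi$ equals a single constant almost everywhere on the two neighborhoods. Call this constant $\varphi(p)$.

The function $\varphi$ is locally constant on $K$. It depends only on the reward of $p$, because distinct points of equal reward are linked. Its level sets therefore project to a partition of $[h(\beta)-r,h(\beta)]$ into finitely many compact sets. By connectedness, $\varphi$ is constant. So $\pi$ is a mixture of $\mu_K$ and a distribution on points of regret greater than $r$, which proves the claim.

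Given $T$, use (2) and Pinsker's inequality to choose $\epsilon$ so that the law of the history under each alternative is within total variation $\delta$ of its law under $\beta$. Under $\beta$, the claim then applies to all of $\pi_1,\dots,\pi_T$ with probability at least $1-(4d+1)\delta\ge1/2$. Hence $R_\beta(T)\ge r_0T/2$. ∎

### 6.3 Proofs from Section 4

We first give the algorithm.

> **FairCap.** At the start of each epoch set $S=C$, $\eta=1$ and $r=\operatorname{diam}C$. Repeat the following *phase* until the epoch ends.
>
> 1. Let $n_{\rm loc}=\lceil\Lambda/\eta^2\rceil$ and $n_{\rm glob}=\lceil\Lambda(1+(\operatorname{diam}S)^2/(\lambda\eta^2))\rceil$.
> 2. If $rn_{\rm loc}\le n_{\rm glob}$, play $\mu_S$ for $n_{\rm loc}$ rounds and compute $\hat\beta$ from them. Otherwise, play $\mu_S$ for $\lceil n_{\rm glob}/r\rceil$ rounds, then play $\mu$ for $n_{\rm glob}$ rounds and compute $\hat\beta$ from the latter.
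> 3. Let $\Theta=\{\theta\in\mathbb B:\|\theta-\hat\beta\|_S\le\eta\}$. If $\Theta$ is empty, play $\mu$ until the epoch ends.
> 4. For $x\in S$, let $I(x)=\{\langle\theta,x-\bar x_S\rangle:\theta\in\Theta\}+[-\eta,\eta]$. Let $J$ be the highest connected component of $\bigcup_{x\in S}I(x)$, and let $S'=\{x\in S:I(x)\subseteq J\}$.
> 5. If $\mu(S')\ge\mu(S)/2$, set $r\leftarrow\min\{|J|,\operatorname{diam}S'\}$ and $\eta\leftarrow\eta/2$.
> 6. Set $S\leftarrow S'$.

By Lemma 1 and (1), $\beta\in\Theta$ in every phase of a successful epoch. Define the *cap* of depth $r$, its diameter and its mass by

$$
K_\beta(r)=\{x\in C:\Delta_\beta(x)\le r\},\qquad \rho_\beta(r)=\operatorname{diam}K_\beta(r),\qquad m_\beta(r)=\mu(K_\beta(r)).
$$

**Lemma 2.** *Let $k'=40k\sqrt d$. At the start of each phase of a successful epoch:*

*(i) $C\cap B(x,\eta)\subseteq S$ for all $x\in S$;*

*(ii) $S$ is a top set contained in $K_\beta(r)$;*

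*(iii) $r\le\rho_\beta(r)$ and $r\le k'\eta^{1-s}m_\beta(r)$.*

*Proof.* All three hold initially. Points of $S$ within distance $\eta$ have overlapping intervals, which preserves (i). Each $I(x)$ contains $\langle\beta,x-\bar x_S\rangle$. So $S'$ is a top set on which rewards vary by at most $\min\{|J|,\operatorname{diam}S'\}$, which preserves (ii).

Statement (iii) can change only when step 5 applies. In that case, take a maximal set of points $x_i\in S'$ at pairwise distances greater than $2\eta$. Since $\Theta\subseteq\mathbb B$, the endpoints of $I(x)$ are $1$-Lipschitz in $x$. The sets $C\cap B(x_i,\eta)$ are disjoint subsets of $S'$, each of mass at least $\eta^s/k$. Therefore

$$
|J|\le\sum_i\big(|I(x_i)|+4\eta\big)\le k\eta^{-s}\int_{S'}\big(|I(x)|+6\eta\big)\,d\mu .
$$

For $\mu_S$-almost every $x$ we have $|I(x)|\le2\eta+2\eta\sqrt{(x-\bar x_S)^\top\Sigma_S^+(x-\bar x_S)}$, where $\Sigma_S^+$ is the pseudoinverse. The right side has $\mu_S$-mean at most $2\eta(1+\sqrt d)$. Thus

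$$
|J|\le k\eta^{1-s}(8+2\sqrt d)\mu(S)\le20k\sqrt d\,\eta^{1-s}\mu(S').
$$

For the new value of $r$ we have $S'\subseteq K_\beta(r)$. Both inequalities in (iii) follow, with the extra factor $2$ in $k'$ absorbing the halving of $\eta$. ∎

*Proof of fairness and Theorem 2(a).* Fairness follows from (ii), whose proof does not use the dimension assumption.

By (iii), a completed phase lasts at least $\min\{\eta^{-2},1/r\}\ge\eta^{s-1}/k'$ rounds. So $\eta$ is halved $O(\log(k'H)/(1-s))$ times in a successful epoch. Every other completed phase at least halves $\mu(S)$, which is at least $\eta^s/k$ by (i). The epoch therefore has $O(\log(k'H)/(1-s))$ phases.

Suppose a phase plays $\mu_S$ for $n$ rounds. These cost at most $rn$. It goes on to play $\mu$ only if $n_{\rm glob}\le rn$, at a further cost of at most $2rn$. Its regret is therefore at most

$$
3\min\{rH,\ 2\Lambda r/\eta^2,\ n_{\rm glob}+2\}.\tag{3}
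$$

Take the geometric mean of the first two terms with weights $(1+s)/2$ and $(1-s)/2$. By (iii), it is at most $k'(2\Lambda)^{(1-s)/2}H^{(1+s)/2}$. Summing over phases and epochs proves (a). ∎

In the rest of this subsection, constants may depend on $(C,\mu)$, $s$, $k$, $d$ and $\delta$.

**Lemma 3.** *Let $0<r\le1$, $r/2\le w\le4$ and $m>0$. The set*

$$
E(r,w,m)=\{\beta\in\mathbb B:\rho_\beta(r)\ge r/w,\ m_\beta(r)\ge m\}
$$

*meets $O\big(w^{1-d}\min\{1/m,(w/r)^s\}\big)$ cells of the grid $w\mathbb Z^d$.*

*Proof.* Pick one $\beta\in E(r,w,m)$ in each cell that meets the set. For such a $\beta$ and any $x\in C$, there is $y\in K_\beta(r)$ with

$$
\|y-x\|\ge r/(2w)\quad\text{and}\quad\langle\beta,y-x\rangle\ge-r.\tag{4}
$$

*First bound.* For $x\in C$, the set $P_x=\{\theta\in\mathbb R^d:h(\theta)-\langle\theta,x\rangle\le r\}$ is closed and convex. Suppose $x\in K_\beta(r)$, so that $\beta\in P_x$. By (4), the point $\theta=\beta+5w(y-x)/\|y-x\|$ satisfies $\langle\theta,y-x\rangle\ge3r/2$ and lies outside $P_x$. Hence $\beta$ is within $5w$ of $\partial P_x$.

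Inside a fixed ball, the boundary of a convex set can be covered by $O(w^{1-d})$ balls of radius $w$. Indeed, it lies in the image of a larger sphere under a nearest-point projection, which is $1$-Lipschitz. So each $x$ lies in $O(w^{1-d})$ of the chosen caps. Each cap has mass at least $m$, and integrating over $x$ gives the first bound.

*Second bound.* For every $\theta$, fix an optimal point $x(\theta)\in C$. Let $\theta$ be the lowest corner of the cell of $\beta$, and put $W=8dw$. By (4) with $x=x(\theta)$, some coordinate $i$ has $|y_i-x_i(\theta)|\ge r/(2dw)$. So the convex function $h(\cdot)-\langle\cdot,x(\theta)\rangle$ is at least $r$ at one of the points $\beta\pm4dw\,e_i$.

Both points lie in the cross-polytope with vertices $\theta\pm We_l$, $1\le l\le d$. At some vertex $\theta'=\theta\pm We_l$ we therefore have

$$
r\le\langle\theta',x(\theta')-x(\theta)\rangle\le W\,|x_l(\theta')-x_l(\theta)|,
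$$

where the second inequality uses the optimality of $x(\theta)$ for $\theta$.

Along the progression $\theta+W\mathbb Ze_l$, the coordinate $x_l(\cdot)$ is nondecreasing. Its jumps of size at least $r/W$ thus end at $(r/W)$-separated points of $C$. By Definition 2 there are $O((w/r)^s)$ such jumps. Only $O(w^{1-d})$ progressions pass through corners of cells meeting $\mathbb B$, and each jump accounts for at most two cells. ∎

*Proof of Theorem 2(b).* Put $b=\min\{1/2,\,s/(s+u)\}$ and $q=(1-s-u)b$. Direct substitution gives

$$
\frac{\Gamma_s(u)}{1-\Gamma_s(u)}=\frac{2(s+q)}{1-s}.\tag{5}
$$

Fix $\sigma>0$, and define $\gamma$ by $\gamma/(1-\gamma)=2(s+q+\sigma)/(1-s)$. By countable stability of $\dim_H$, it suffices to bound the dimension of the parameters with exponent greater than $\gamma$. Let $\beta$ be one of them.

A phase with $r=0$ has no regret. By (3) and Lemma 2, any other phase of a successful epoch has regret at most

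$$
O(\log H)\Big(1+\min\Big\{rH,\ \min\{r,\rho_\beta(r)^2\}\big(m_\beta(r)/r\big)^{2/(1-s)}\Big\}\Big).
$$

So for arbitrarily large $H$ there is an $r$ with $0<r\le\rho_\beta(r)$ for which both terms of the outer minimum exceed $H^\gamma$. The second term forces $r\to0$ as $H\to\infty$. The first gives $H^\gamma>r^{-\gamma/(1-\gamma)}$. Substituting this into the second gives

$$
m_\beta(r)>r^{-q-\sigma}\max\{\sqrt r,\ r/\rho_\beta(r)\}^{1-s}.
$$

Round $2r/\rho_\beta(r)$ up to a power of two $w$, and then round $r$ up to a power of two. We find that $\beta$ belongs to

$$
E\big(r,\,w,\,\tfrac14r^{-q-\sigma}z^{1-s}\big),\qquad z=\max\{\sqrt r,w\},
$$

for arbitrarily small dyadic $r$ and some dyadic $w\in[r/2,4]$.

Fix $\epsilon\in(0,1)$. For the cover in Lemma 3, the $(d-1+u+\epsilon)$-th powers of the diameters sum to

$$
O\big(w^{u+\epsilon}\min\{r^{q+\sigma}z^{s-1},\ (w/r)^s\}\big).
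$$

If $z\ge r^b$, then $w^uz^{s-1}\le z^{-(1-s-u)}\le r^{-q}$, so this is $O(r^\sigma)$. If $z<r^b$, then $b=s/(s+u)$ and $w<r^b$. In that case $w^{u+s}\le r^s$, so it is $O(r^{b\epsilon})$.

There are $O(\log(2/r))$ values of $w$ for each $r$, so the sum over all dyadic pairs converges. Every tail of this family covers the parameters in question, and the diameters in the tails tend to zero. Their dimension is therefore at most $d-1+u+\epsilon$. Let $\epsilon\to0$. ∎

### 6.4 Proofs from Section 5

We work in the plane until the final step.

**Combs.** For integers $N,L\ge1$, the *comb* $G$ consists of $L+2$ disjoint strands of $14N+1$ points each:

- the *crown* $2^{-L}\{(\xi,-\xi^2/2):\xi\in[-7,7]\cap\frac1N\mathbb Z\}$;
- for $0\le l\le L$, *tooth* $l$, which is $2^{-l}\{(1,-\zeta):\zeta\in[3,17]\cap\frac1N\mathbb Z\}$.

Note that $G\subset[-7,7]\times[-25,0]$. Let $\ell_\tau(x)=\langle(\tau,1),x\rangle$. For $|\tau|\le1$, the maximum of $\ell_\tau$ on $G$ lies in $[0,1]$ and is attained on the crown. The next lemma says that a single small tilt reverses a pair across every level near the top.

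**Lemma 4.** *For $|\tau|\le1$ and $-8\le v<\max_G\ell_\tau$, there are $x,y\in G$ with*

$$
\ell_\tau(x)>v>\ell_\tau(y)\quad\text{and}\quad\ell_{\tau+4/N}(x)<\ell_{\tau+4/N}(y).
$$

*Proof.* It suffices to find $x,y$ straddling $v$, with $y$ a horizontal distance $\chi>0$ to the right of $x$, such that $\ell_\tau(x)-\ell_\tau(y)\le3\chi/N$.

If $v\le-8\cdot2^{-L}$, write $v=-2^{-l}z$ with $0\le l<L$ and $z\in[4,8]$. Take $y$ on tooth $l$ with $\zeta-\tau\in(z,z+1/N]$. Take $x$ on tooth $l+1$ with $\zeta-\tau\in[2z-1/N,2z)$. Both points exist, and they straddle $v$. Here $\chi=2^{-l-1}$, and the difference of their values is at most $(2^{-l}+2^{-l-1})/N=3\chi/N$.

Otherwise, write $v=2^{-L}(\tau^2-z^2)/2$ with $0<z<5$. On the crown, $\ell_\tau=2^{-L}(\tau^2-(\xi-\tau)^2)/2$. Let $x$ be the leftmost crown point with $|\xi-\tau|<z$, which exists because $v<\max_G\ell_\tau$. Its parameter satisfies $\xi\le\tau-z+1/N$. Let $y$ be the crown point with parameter $\xi'\in(\tau+z,\tau+z+1/N]$. Then $\ell_\tau(x)-\ell_\tau(y)=\chi(\xi+\xi'-2\tau)/2\le\chi/N$. ∎

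**Rings.** Call a triple $(u,b,c)$ of positive numbers *feasible* if

$$
u\le1,\qquad b\le\tfrac12,\qquad ub<s(1-b),\qquad ub+c<s(1+c).
$$

Given a feasible triple and a small $r>0$, set

$$
w=r^b,\quad\rho=r/w,\quad N=\lceil r^{-c}\rceil,\quad L=\lceil\log_2(1/w)\rceil,\quad n=2\lfloor w^{-u}/2\rfloor,\quad D=30n\rho .
$$

Then $nw\le1$ and $\rho^2\le r\le\rho$. As $r\to0$, we have $n\to\infty$ and $D\to0$.

Place the comb using the map $\Phi(\xi,\zeta)=(\rho\xi,\,D+r\zeta)$. Its *apex* is $(0,D)$. Its *window* is the arc of unit vectors in the directions $(\tau w,1)$, $|\tau|\le1$, and has length between $w$ and $2w$.

The *ring* $F$ is the union of the $n$ rotations of $\Phi(G)$ by multiples of $2\pi/n$. Apexes and windows rotate with their combs. Each comb lies within $32\rho$ of its apex, and apexes are at least $4D/n=120\rho$ apart, so the combs are disjoint. Since $n$ is even, $F=-F$.

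**Lemma 5.** *Fix a feasible triple and $M\ge1$. For all sufficiently small $r$:*

*(i) Every ball $B(x,t)$ with $x\in F$ contains at least a fraction $\min\{1,Mt^s\}$ of $F$.*

*(ii) If $e$ is in the window of the comb with apex $p$, and $z$ lies in another comb, then $\langle e,p-z\rangle\ge\max\{75r,\ \|z-p\|^2/40\}$.*

*Proof.* (i) For $t\ge3D$ the ball contains $F$. Consecutive points of a strand are at most $8r/N$ apart, using $2^{-L}\rho\le r$ for the crown. So for $t\le r$ the ball contains $\Omega(\max\{1,tN/r\})$ points, which is $\Omega((tN/r)^s)$.

For $r\le t\le3D$, the ball contains $\Omega(N)$ points of the strand of $x$. Once $t\ge200\rho$, it contains $\Omega(t/\rho)$ whole combs. In either case it contains $\Omega(N(t/\rho)^s)$ points.

Divide by $|F|=O(nNL)$. The fractions in the two ranges are

$$
\Omega\big(t^s\,r^{ub+c-s(1+c)}/L\big)\quad\text{and}\quad\Omega\big(t^s\,r^{ub-s(1-b)}/L\big).
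$$

By feasibility, both coefficients of $t^s$ tend to infinity as $r\to0$.

(ii) Let $\phi\le\pi$ be the angle between $e$ and the apex of the comb containing $z$. Then $\phi\ge2\pi/n-w\ge5/n$. Hence $w\le\phi/5$, $r\le\rho\phi/5$ and $\rho\le D\phi/150$. Using $\cos\phi\le1-\phi^2/5$,

$$
\langle e,p-z\rangle\ge D(1-w^2/2)-(D\cos\phi+7\rho\phi+25r)\ge D\phi^2\Big(\frac15-\frac1{50}-\frac{12}{150}\Big)=\frac{D\phi^2}{10}.
$$

This is at least $75\rho/n\ge75r$. Also $\|z-p\|\le D(\phi+w)+32\rho\le2D\phi$, which gives the other bound once $D\le1$. ∎

**The choice set.** List the rational feasible triples as $(u_j,b_j,c_j)_{j\ge1}$, with each appearing infinitely often. We choose rings $F_j$ with these triples in turn.

Let $C_{<j}=F_1+\dots+F_{j-1}$ and $M_j=\prod_{i<j}|F_i|$, with $C_{<1}=\{0\}$ and $M_1=1$. Choose $g_j\in(0,1/2]$ so small that

$$
Z_j=\{e\in S^1:|\langle e,z-z'\rangle|\le g_j\text{ for some distinct }z,z'\in C_{<j}\}
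$$

has length at most $1/j$. Call a window of $F_j$ *good* if it misses $Z_j$. Writing $\omega_j=\operatorname{diam}F_j$, choose $r_j$ so small that:

1. Lemma 5 holds with $M=2M_j$, and $(4\omega_j)^s\le1/M_j$.
2. $r_j\le g_j^{\,j}/100$ and $n_j\ge j$.
3. At most $n_j/j$ windows fail to be good.
4. If $j>1$, then $4\omega_j$ is at most $r_{j-1}$ and at most the least distance between points of $F_{j-1}$.

Condition 3 is possible because $Z_j$ is a fixed finite union of arcs and the windows are equally spaced.

Let $C=\sum_jF_j$, and let $\mu$ be the law of a sum of independent uniform points of the $F_j$. The tail $C_{>j}=\sum_{i>j}F_i$ has diameter at most $\frac43\omega_{j+1}\le r_j/3$. By condition 4, each point of $C$ has a unique expansion. So $C$ is a Cantor set and $\mu$ is atomless. Since $\omega_1\le1/4$ and $C=-C$, we have $C\subset\mathbb B$.

To check Definition 2, take $x\in C$ and $0<t\le1$. Let $j\ge1$ be least with $4\omega_{j+1}\le t$. Then $t^s\le1/M_j$, by condition 1 if $j>1$ and trivially if $j=1$. By Lemma 5(i),

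$$
\mu(B(x,t))\ge M_j^{-1}\min\{1,\ 2M_j(t/2)^s\}\ge t^s .
$$

Each $F_j$ is symmetric and spans the plane. So for $\beta\ne0$ we have $h(\beta)>0$, and at most half of each $F_j$ maximizes $\langle\beta,\cdot\rangle$. The optimal points of $C$ therefore form a $\mu$-null set.

**Lemma 6.** *Let $0<\|\beta\|<1$. Suppose that $\beta/\|\beta\|$ lies in a good window of $F_j$ for an infinite sequence of indices $j$ along which $b_j+c_j\to a>0$. Then every $\frac18$-fair algorithm has $\gamma_{\mathcal A}(\beta)\ge2a/(1+2a)$.*

*Proof.* Fix a large index $j$ in the sequence and drop it from the parameters. Constants may depend on $\beta$. Rotate coordinates so that $\beta$ is a positive multiple of $\theta=(\tau w,1)$, with $|\tau|\le1$, and the corresponding comb is $\Phi(G)$, with apex $p$.

Let $z_-$ and $z_+$ maximize $\langle\beta,\cdot\rangle$ on $C_{<j}$ and $C_{>j}$ respectively. Put $o=z_-+p+z_+$, and define the *height* of $x\in C$ by $\ell(x)=\langle\theta,x-o\rangle/r$. On the copy $G^*=z_-+\Phi(G)+z_+\subset C$ of the comb, height agrees with $\ell_\tau$. We also have:

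- Points whose $j$th summand is in another comb have height at most $-75$, by Lemma 5(ii).
- Points whose component in $C_{<j}$ is not $z_-$ have height at most $1-g/r\le-99$, because the window is good.
- Replacing $z_+$ by another point of $C_{>j}$ lowers the height by an amount in $[0,1]$.

Thus $G^*$ contains an optimal point, and $U=\{x\in C:\ell(x)\ge-8\}$ is contained in $z_-+\Phi(G)+C_{>j}$.

Let $\beta'$ be the positive multiple of $((\tau+4/N)w,1)$ with $\langle\beta',o\rangle=\langle\beta,o\rangle$. Since $\langle\beta,o\rangle\ge h(\beta)-r$ is bounded away from zero, $\|\beta'-\beta\|=O(w/N)=O(r^{b+c})$. In particular $\beta'\in\mathbb B$.

*Step 1: fairness for both parameters is costly.* Let $\pi$ be fair for both $\beta$ and $\beta'$. Lemma 4, with $v$ close to the maximum, gives a point that is optimal for $\beta$ but not for $\beta'$. If $\pi$ had any atom, monotonicity for $\beta$ would make this point an atom, contradicting fairness for $\beta'$. So $\pi$ has a $\beta$-monotone density $f$ and a $\beta'$-monotone density $f'$, which agree almost everywhere. Write $f=\psi\circ\ell$ with $\psi$ nondecreasing on $\mathbb R$.

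For $-8\le v<\max\ell$, take $x,y\in G^*$ from Lemma 4. The inequalities there are strict and $\mu$ has full support. We may therefore move $x$ and $y$ slightly within $C$ to points where $f=f'$. Then

$$
f(x)=f'(x)\le f'(y)=f(y)\le f(x).
$$

So $\psi$ is constant near $v$, and hence on all of $[-8,\max\ell)$. Since the optimal points are $\mu$-null, $\pi$ is proportional to $\mu$ on $U$.

Consider the $3N+1$ points of tooth $0$ with $\zeta\le6$. After adding $z_-$ and any point of $C_{>j}$, their heights lie in $[-8,-2]$. Therefore

$$
\mu_U(\ell\le-2)\ge\frac{3N+1}{(14N+1)(L+2)}\ge\frac1{5(L+2)}.
$$

The same lower bound holds for $\pi$, because points outside $U$ also have height below $-2$. Any point of height at most $-2$ has regret at least $2r\|\beta\|/\|\theta\|\ge r\|\beta\|$. So the expected regret of $\pi$ is at least

$$
r'=\frac{r\|\beta\|}{5(L+2)}=r^{1+o(1)}.
$$

*Step 2: distinguishing the parameters is costly.* We claim that $\|x-o\|^2=O((\Delta_\beta(x)+r)/g)$ for all $x\in C$. If the component of $x$ in $C_{<j}$ is not $z_-$, this holds because $\Delta_\beta(x)\ge g\|\beta\|$. If that component is $z_-$ and the $j$th summand lies in another comb, it follows from Lemma 5(ii). In the remaining case, $\|x-o\|\le33\rho\le33\sqrt r$.

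Since $\langle\beta-\beta',o\rangle=0$, we obtain

$$
\langle\beta-\beta',x\rangle^2\le\kappa\,(\Delta_\beta(x)+r')\qquad(x\in C),
$$

where $\kappa$ is a constant times $r^{2(b+c)}L/g$. By condition 2, $\kappa=r^{2a+o(1)}$.

*Step 3: change of measure.* Let $T=\lfloor1/(8\kappa r')\rfloor$, and suppose $R_\beta(T)<r'T/2$. By Step 2, the divergence (2) is at most $\kappa(R_\beta(T)+r'T)/2\le1/8$. By Pinsker's inequality, the two laws are within total variation $1/4$.

Under $\beta$, the distributions $\pi_1,\dots,\pi_T$ are then all fair for both parameters with probability at least $1-\frac18-\frac18-\frac14=\frac12$. Step 1 gives $R_\beta(T)\ge r'T/2$, a contradiction. Hence

$$
R_\beta(T)\ge r'T/2=r^{-2a+o(1)}\quad\text{at}\quad T=r^{-1-2a+o(1)}.
$$

Letting $j\to\infty$ proves the lemma. ∎

*Proof of Theorem 3.* By conditions 2 and 3, every fixed arc $I$ contains at least $n_j|I|/10$ good windows of $F_j$ for all large $j$.

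(a) Given $u\in[0,1-s]$, let $b=\min\{1/2,\,s/(s+u)\}$ and $c=(s-ub)/(1-s)>0$. Then $ub\le s(1-b)$ and $ub+c=s(1+c)$. So $(u,b,c)$ is a limit of rational feasible triples: decrease $b$ and $c$ slightly, then perturb. Moreover $b+c=(s+q)/(1-s)$, with $q$ as in (5). For $a=b+c$, the exponent in Lemma 6 is therefore $\Gamma_s(u)$.

Choose indices $j_1<j_2<\cdots$ whose triples converge to $(u,b,c)$. Choose them so sparsely that $n_{j_i}$ increases, that each good window of $F_{j_{i-1}}$ contains at least

$$
m_i=\lceil n_{j_i}w_{j_{i-1}}/10\rceil\ge2
$$

good windows of $F_{j_i}$, and that $\log m_i/\log(1/w_{j_i})\to u$. Windows of $F_{j_i}$ are separated by at least $\epsilon_i=1/n_{j_i}$.

We use the following standard bound [2, Example 4.6]. Suppose that each interval at level $i-1$ of a nested construction contains at least $m_i\ge2$ intervals of level $i$, separated by gaps of at least $\epsilon_i$, where $\epsilon_i$ decreases. Then the limit set has Hausdorff dimension at least

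$$
\liminf_{i\to\infty}\frac{\log(m_1\cdots m_{i-1})}{-\log(m_i\epsilon_i)}.
$$

Here $m_i\epsilon_i\ge w_{j_{i-1}}/10$. So the directions lying in a good window at every index $j_i$ form a nonempty set of dimension at least $u$.

Now place $C$ in the first two coordinates of $\mathbb R^d$. Let $E_u$ consist of those $\beta$ with $\|\beta\|<1$ for which $(\beta_1,\beta_2)$ is nonzero and has such a direction. Locally, $E_u$ is bi-Lipschitz to the product of the direction set with an open subset of $\mathbb R^{d-1}$. Hence $\dim_HE_u\ge d-1+u$. Lemma 6 applies to each $\beta\in E_u$, with the other coordinates held fixed.

(b) Choose indices with $u_j=1$, $b_j\to0$ and $c_j\to s/(1-s)$. For large such $j$ we have $n_jw_j\ge1/2$, so good windows eventually fill at least $1/20$ of any fixed arc. The directions lying in infinitely many of these windows therefore fill at least $1/20$ of every arc. By the Lebesgue density theorem, they have full measure. Lemma 6 with $a=s/(1-s)$ gives the exponent $2s/(1+s)$.

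(c) If $(\beta_1,\beta_2)=0$, all points tie and the gap is zero. Otherwise, a positive gap would make one point uniquely optimal for all parameters near $\beta$. For large $j$, its $j$th summand would then be the unique maximizer on $F_j$ for both $\beta$ and the rotation of $\beta$ by $2\pi/n_j$. This is impossible, because that rotation preserves $F_j$ and fixes none of its points. ∎
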